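# Lower Bounds for Score-based Generative Modeling: The Optimal Powers of the Logarithm of the Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lee and Lu showed that score-based generative modeling samples any distribution with an $L$-Lipschitz score in a number of steps proportional to $\log^2L$. We determine how far this exponent can be lowered.

1. For their sampler, the optimal exponent is $3/2$. On an explicit distribution, and with exact scores, every time grid needs $\Omega(\sqrt d\,\log^{3/2}L/\epsilon)$ steps to reach KL error $\epsilon^2$, for $L^{-c}\le\epsilon\le c$. This is tight in fixed dimension.
2. For arbitrary algorithms, the optimal exponent is $1$. Already on the real line, an adaptive algorithm needs $\Omega(\log L/\log\log L)$ queries, even if it receives scores and densities to infinite precision at any noise level. With $q$ parallel queries per round, the optimal number of rounds is $\Theta(1+\log L/\log q)$ once $q$ exceeds a fixed power of $\log L$.

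## 1 Introduction

Score-based generative modeling (SGM) produces samples by reversing a noising process, using the scores of the noisy data distributions [SSK+21]. Its theory requires very little of the data. Chen, Lee and Lu [CLL23] proved that if the data score is $L$-Lipschitz, then $\tilde O(d^2\log^2L/\epsilon^2)$ steps give KL error $\epsilon^2$. The cost is therefore polynomial even when $L$ is exponentially large.

Their proof spreads the steps geometrically over about $\log L$ scales of noise. This leaves three questions. Is the square of the logarithm needed? Could a different grid, perhaps tuned to the data, do better? Could a different algorithm skip most of the scales?

The last possibility needs an argument to exclude it. The score at a positive noise level is analytic and determines the data distribution, so exact values at coarse scales do carry information about the finest scale. In this paper we answer all three questions, using two one-dimensional examples.

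### 1.1 Background and Our Setting

**General framework.** Let $x_0\sim P$, and let $p_t$ be the density of the Ornstein–Uhlenbeck marginal $x_t=e^{-t/2}x_0+\sqrt{1-e^{-t}}\,\eta$, where $\eta$ is standard Gaussian. Let $\mathcal P_{d,L}$ be the class of distributions on $\mathbb R^d$ with $\mathbb E\|x_0\|^2\le d$, $p_0\in C^2$, and $L$-Lipschitz $\nabla\log p_0$. All scores in this paper are exact, which only strengthens the lower bounds.

**Time discretization.** A *grid* is any sequence $0=t_0<\dots<t_N=T$ with $T\ge1$ and $h_j:=t_j-t_{j-1}\le1$. Starting from $y_N\sim\mathcal N(0,I_d)$, the sampler computes

$$y_{j-1}=\alpha_jy_j+\beta_j\nabla\log p_{t_j}(y_j)+\sqrt{\nu_j}\,\eta_j \tag{1}$$

with independent standard Gaussians $\eta_j$. We write $\hat q$ for the law of $y_0$. We treat the two schemes of [CLL23] and the DDPM update of [JZL25]. With $h=h_j$, they are:

| Scheme | $\alpha_j$ | $\beta_j$ | $\nu_j$ |
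|---|---|---|---|
| Exponential integrator | $e^{h/2}$ | $2(e^{h/2}-1)$ | $e^h-1$ |
| Euler–Maruyama | $1+h/2$ | $h$ | $h$ |
| DDPM | $e^{h/2}$ | $e^{h/2}-e^{-h/2}$ | $e^h-1$ |

**General algorithms.** A *query* is a pair $(t,x)\in[0,\infty)\times\mathbb R^d$, and its answer is $\nabla\log p_t(x)$. An *$(R,q)$-algorithm* makes $R\ge1$ adaptive rounds of at most $q$ queries each, and then outputs a point. It may use randomness and unlimited computation. The case $q=1$ is the usual sequential model.

### 1.2 Related Work

**Upper bounds.** Benton et al. [BDDD24] reduced the factor $d^2$ of [CLL23] to $d$, keeping the squared logarithm of the early-stopping time $\delta$. Jain and Zhang [JZ25] obtained $\tilde O(d\log^{3/2}(1/\delta)/\epsilon)$ for a variant that alternates ODE and noising steps. Rejection sampling gives polylogarithmic dependence on the accuracy [CCDR26], and $\tilde O(\sqrt d)$ queries suffice for accurate scores [CCC+26].

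**Lower bounds.** Two papers are closest to ours.

- Jiao, Zhou and Li [JZL25] prove $\mathrm{KL}\gtrsim d/N^2$ for DDPM on a Gaussian target, for a restricted family of schedules. They leave arbitrary schedules open. Their bound does not grow with the number of scales.
- Xun and Price [XP26] prove that any algorithm needs $\tilde\Omega(\sqrt d)$ queries to an adversarially perturbed score. For data with radius-to-smoothing ratio $r$, their bound is $d\log r/(\sqrt{dH}+H)$ with $H\ge\log r$. This never exceeds $d$, however rough the data are.

The accuracy trade-off of [CCC+26] and the parallel lower bounds of [KW26] also concern approximate scores in high dimension. Liu [Liu26] bounds the number of bits an oracle must transmit for Gaussian targets. The discretization lower bound in [CCDR26] concerns transition kernels, whereas ours concerns the output law.

To our knowledge, no earlier result shows that the number of exact queries must diverge with $L$ in fixed dimension, or that (1) needs superlinearly many steps in $\log L$.

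### 1.3 Our Contributions

The table shows the cost over $\mathcal P_{d,L}$ for fixed $d$. The bound of [CLL23] in this regime is $\log^2L/\epsilon^2$.

| Method and cost | Error | Lower bound | Upper bound |
|---|---|---|---|
| Exponential integrator, steps on the best grid | $\mathrm{KL}\le\epsilon^2$ | $\log^{3/2}L/\epsilon$ | $\log^{3/2}L/\epsilon$ |
| Any algorithm, queries | constant TV | $\log L/\log\log L$ | $\log L\,(\log\log L)^2$ |
| Any algorithm, rounds of $q\ge\mathrm{polylog}\,L$ queries | constant TV | $1+\log L/\log q$ | $1+\log L/\log q$ |

The lower bounds are the contribution. The upper bounds adapt known methods, and we prove them so that both columns refer to the same model.

### 1.4 Notations

We write $\gamma$ for the standard Gaussian density and $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\mathrm{KL}$. The positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are absolute unless stated otherwise.

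## 2 Main Results

### 2.1 The Discretized Reverse Process

**Theorem 1.** *For every sufficiently large $L$ and every $d\ge1$, there is $P\in\mathcal P_{d,L}$ such that, for each of the three schemes and every grid with $N\le L^c$,*

$$\mathrm{KL}(P\|\hat q)\ \ge\ \mathsf H^2(P,\hat q)\ \ge\ c\min\Big\{1,\frac{d\log^3L}{N^2}\Big\}.$$

The distribution is fixed before the grid, so the grid may be tuned to it. Its coordinates are independent, each with density

$$p_0(x)\propto\gamma(x)\prod_{k=1}^n\big(1+a\cos(4^kx)\big), \tag{2}$$

where $n\asymp\log L$ and $a$ is a small absolute constant.

**Theorem 2.** *Let $L\ge1$ and $0<\epsilon\le1/2$. There is a grid with $N\lesssim d^{3/2}\log^{3/2}(dL/\epsilon)/\epsilon$ on which the exponential integrator satisfies $\mathrm{KL}(P\|\hat q)\lesssim\epsilon^2$ for all $P\in\mathcal P_{d,L}$.*

Thus, for fixed $d$ and $L^{-c}\le\epsilon\le c$, the optimal number of steps is $\Theta(\log^{3/2}L/\epsilon)$.

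**Discussion on the choice of grid.** In [CLL23], geometric steps are shown to minimize an upper bound on the error. The grid in Theorem 2 is geometric, so such grids are also optimal in order for the actual error. Lemma A.2 shows in addition that small error requires $t_1\lesssim1/L$. Hence uniform grids need $\Omega(L)$ steps, and quadratic grids need $\Omega(\sqrt L)$.

**Early stopping.** The density (2) is the time-$\delta$ marginal of another distribution, for $\delta=L^{-2}$ (Appendix B.1). So Theorem 1 also applies to the early-stopping guarantee of [CLL23], with $\log(1/\delta)$ in place of $\log L$.

### 2.2 General Algorithms

**Theorem 3.** *Let $d\ge1$ and let $L$ be sufficiently large. Suppose the output law of an $(R,q)$-algorithm is within total variation $0.99$ of $P$ for every $P\in\mathcal P_{d,L}$. Then*

$$R\ \ge\ \frac{c\log L}{\log(q\log L)}.$$

*This remains true if every query also returns the exact density $p_t(x)$.*

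**Theorem 4.** *Fix $d$ and let $L$ be sufficiently large. Total variation error $0.01$ is achievable on $\mathcal P_{d,L}$*

*(a) with $O_d(\log L\,(\log\log L)^2)$ queries;*

*(b) with $O_d(1+\log L/\log q)$ rounds of $q$ queries, for any $q\ge(\log L)^{4(d+1)}$.*

**Remark.** The exponent $3/2$ is therefore a cost of the update (1), while the exponent $1$ belongs to the sampling problem. For $L=e^d$, a regime emphasized in [CLL23], the update (1) needs $\Omega(d^2)$ steps for small constant error. Any algorithm with polynomially many exact queries needs $\Omega(d/\log d)$ rounds there.

## 3 Proof Sketches

### 3.1 The discretized process (Theorem 1)

Each cosine in (2) has to be created by the sampler at its own noise scale. We show that the sampler systematically makes the cosines too weak.

Our test statistic $U$ is the derivative of the log-likelihood with respect to the amplitudes. Up to negligible terms, a step of the sampler has the same mean as the true reverse kernel. Its bias on $U$ is then an inner product of two functions from which the constant and linear parts have been removed. For small $a$, these two functions are nearly proportional, so the bias is nearly a square. This is why no grid can cancel the errors of different steps.

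With $N$ steps over $n$ scales, the biases add up to at least $cn^2/N$. The statistic fluctuates by only $O(\sqrt n)$. The squared ratio is $n^3/N^2$.

### 3.2 General algorithms (Theorem 3)

We hide almost all the mass at one point, inside a random chain of nested intervals. Each interval is cut into $B$ cells, and light atoms with Gaussian weights are placed at the cell boundaries.

After $Q$ queries, the algorithm knows the integral of every function in a space spanned by $O(Q)$ Gaussians and their derivatives. It may exploit arbitrarily delicate cancellations among them. However, every function in this space has only $O(Q)$ monotone pieces.

If $B$ is a large polynomial in $Q$, all these functions are nearly constant on a random cell, compared with the noise from the boundary atoms. The contents of that cell can then be collapsed to a point with almost no change in the law of the answers. So one round reveals at most one digit, in base $B$, of the hidden point.

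## 4 Conclusion

In fixed dimension, the exponent $2$ on $\log L$ in [CLL23] can be lowered to $3/2$ for their sampler and to $1$ by changing the sampler. Neither exponent can be lowered further. Two gaps remain: our bounds on sequential queries differ by powers of $\log\log L$, and we have not determined the joint dependence on $d$ and $L$.

## Appendix A. Main Proof Ingredients

Sections A.1–A.3 prepare Theorem 1, and Sections A.4–A.5 prepare Theorem 3. Throughout this appendix, $d=1$.

### A.1 Regularity of the example

Let $n$ be the largest multiple of $4$ with $2\cdot16^n\le L$. Put $\omega_k=4^k$ and

$$F(x)=\prod_{k=1}^n(1+a\cos\omega_kx).$$

This is a classical Riesz product [Zyg59]. In A.1–A.3, constants do not depend on $a$. We first fix $a$ small, and then take $n$ large.

For $\tau\in[0,1]$, define

$$F_\tau=F*\mathcal N(0,\tau),\qquad G_\tau=\log F_\tau,\qquad g_\tau(x)=\sum_{k=1}^ne^{-\omega_k^2\tau/2}\cos\omega_kx.$$

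With $Z=\int\gamma F$, Mehler's formula gives

$$p_t(x)=\gamma(x)F_\tau(e^{-t/2}x)/Z,\qquad \tau=1-e^{-t}. \tag{3}$$

Our test statistic and its conditional expectation are

$$U_0(x)=\sum_{k=1}^n\lambda_k\frac{\cos\omega_kx}{1+a\cos\omega_kx},\qquad U_\tau=\frac{(FU_0)*\mathcal N(0,\tau)}{F_\tau},$$

where $\lambda_k=\min\{1,e^{a(k-3n/4)}\}$ for $0\le k\le n$. These slowly varying weights make the coarse scales negligible.

Let $k(\tau)$ be the largest $k\in\{0,\dots,n\}$ with $\omega_k^2\tau\le1$. Set $\lambda(\tau)=\lambda_{k(\tau)}$ and $s(\tau)=\max\{\tau,\omega_n^{-2}\}$. Then $1/16<\omega_{k(\tau)}^2s(\tau)\le1$.

**Lemma A.1.** *Write $s=s(\tau)$ and $\lambda=\lambda(\tau)$. Uniformly on $\mathbb R$, for $i=1,2,3$,*

$$|g_\tau^{(i)}|\le Cs^{-i/2},\qquad |G_\tau^{(i)}-ag_\tau^{(i)}|\le Ca^2s^{-i/2},\qquad |U_\tau^{(i)}-\lambda g_\tau^{(i)}|\le Ca\lambda s^{-i/2}.$$

*Moreover, $|U_\tau|\le Cn\lambda$.*

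*Proof.* Let $k=k(\tau)$. The first bound follows by summing the series, since $\omega_l^2\tau\ge16^{l-k-1}$ for $l>k$.

For the other bounds, temporarily give the $l$-th factor of $F$ a complex amplitude $a_l$ with $|a_l|\le a_0\max\{1,2^{l-k}\}$, where $a_0$ is a small constant. Write $F=F^-F^+$, where $F^-$ contains the factors with $l\le k$. For real $x$ and complex $\zeta$ with $|\mathrm{Im}\,\zeta|\le3\sqrt s$, the $l$-th factor of $F^-$ changes by a relative amount $O(a_0\omega_l|\zeta|)$ between $x$ and $x+\zeta$. Hence

$$|F^-(x+\zeta)/F^-(x)-1|\le\exp(Ca_0|\zeta|/\sqrt s)-1. \tag{4}$$

If $k<n$, then $s=\tau$, and we expand $F^+-1$ into exponentials $e^{\mathrm i\xi x}$. The terms whose highest factor is $l$ have $|\xi|\ge\frac23\omega_l$, and their coefficients have total modulus at most $a_02^{(l-k)^2}$. For complex $|w|\le\sqrt s$, shift the Gaussian contour by $\eta\mapsto\eta+2\mathrm i\,\mathrm{sgn}\,\xi$ and apply (4). This gives

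$$\Big|\mathbb E\,F^-(x+w+\sqrt\tau\eta)\,e^{\mathrm i\xi(x+w+\sqrt\tau\eta)}\Big|\le C|F^-(x)|\,e^{-|\xi|\sqrt\tau}.$$

The series $\sum_{m\ge1}2^{m^2}e^{-4^m/6}$ converges. Using (4) also for the constant term of $F^+$, we get, for every $k\le n$,

$$|F_\tau(x+w)/F^-(x)-1|\le Ca_0\le1/2.$$

Now take $a_l=\theta_1+\theta_2\lambda_l/\lambda$. The function $\Psi(w,\theta_1,\theta_2)=\log\big(F_\tau(x+w)/F^-(x)\big)$ is holomorphic and bounded by $1$ for $|w|<\sqrt s$ and $|\theta_1|,|\theta_2|<a_0/2$. It satisfies $\Psi(w,0,0)=0$.

- At $(0,a,0)$, we have $\partial_w^i\Psi=G_\tau^{(i)}$ and $\partial_w^i\partial_{\theta_2}\Psi=U_\tau^{(i)}/\lambda$.
- At the origin, we have $\partial_w^i\partial_{\theta_1}\Psi=g_\tau^{(i)}$ and $\partial_w^i\partial_{\theta_2}\Psi=\tilde g^{(i)}$, where $\tilde g$ is $g_\tau$ with its $l$-th term multiplied by $\lambda_l/\lambda$.

Since $|\lambda_l/\lambda-1|\le a|l-k|2^{|l-k|}$, we have $|\tilde g^{(i)}-g_\tau^{(i)}|\le Cas^{-i/2}$. Taylor's theorem in $\theta_1$ and Cauchy's estimates now give the second and third bounds. Finally, $U_\tau/\lambda$ equals $\partial_{\theta_2}\Psi(0,a,0)$ plus $k$ terms of modulus at most $2$. ∎

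In particular, $|G_\tau^{(i)}|\le Cas^{-i/2}$, so $|(\log p_0)''|\le1+\omega_n^2\le L$. Writing $F=\sum_\xi c_\xi e^{\mathrm i\xi x}$, all $c_\xi$ are nonnegative and $c_0=1$. Therefore $Z\ge1$ and

$$\mathbb E_Px^2=Z^{-1}\sum_\xi c_\xi(1-\xi^2)e^{-\xi^2/2}\le1.$$

Thus $P\in\mathcal P_{1,L}$.

### A.2 Grids that miss a scale

Put $\kappa_j=\alpha_j-\beta_j$. We use only the following properties, which all three schemes have for $h=h_j\le1$:

$$e^{-2h}\le\kappa_j\le e^{-h/2},\qquad|\kappa_j-e^{-h/2}|\le h^2,\qquad h\le\beta_j,\nu_j\le h+h^2. \tag{5}$$

Let $\tau_j=1-e^{-t_j}$ and $z_j=e^{-t_j/2}y_j$. By (3),

$$y_{j-1}=\kappa_jy_j+D_j+\sqrt{\nu_j}\,\eta_j,\qquad D_j=\beta_je^{-t_j/2}G'_{\tau_j}(z_j). \tag{6}$$

Here $|D_j|\le Cah_j\phi(t_j)$, where $\phi(t)=(e^t-1)^{-1/2}$ is decreasing and integrable. So $\sum_j|D_j|\le Ca$. Without the $D_j$, the recursion has variance at most $4$, because $\nu_j\le4(1-\kappa_j^2)$. Hence $\mathbb Ey_j^2\le C$ for all $j$.

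**Lemma A.2.** *There is an absolute constant $K$ with the following property. If, for some $n/4\le k\le n$, no $\tau_j$ lies in $[\omega_k^{-2}/K,\,K\omega_k^{-2}]$, then $\mathrm{TV}(P,\hat q)\ge a/8$.*

*Proof.* Let $\omega=\omega_k$. We compare the two expectations of $\cos\omega x$.

Under $P$, it equals $Z^{-1}\sum_\xi c_\xi e^{-(\xi+\omega)^2/2}$. The terms whose highest factor is $\frac a2e^{-\mathrm i\omega x}$ sum to $\frac a2Z'/Z$, where $Z'=\int\gamma\prod_{l<k}(1+a\cos\omega_lx)$. All other terms have $|\xi+\omega|\ge\frac23\omega$, so they contribute at most $2^ne^{-2\omega^2/9}=o(1)$. Likewise $Z-Z'=o(1)$. Thus $\mathbb E_P\cos\omega x=a/2+o(1)$.

For the sampler, put $\Gamma_j=\kappa_1\cdots\kappa_{j-1}$ and $V_j=\sum_{l\le j}\Gamma_l^2\nu_l$. By (5), $V_j\ge\int_0^{t_j}e^{-4t}dt\ge\tau_j/4$. Define

$$\chi_j=e^{-\omega^2V_j/2}\,\mathbb Ee^{\mathrm i\omega\Gamma_{j+1}y_j}.$$

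Integrating out $\eta_j$ in (6) gives $|\chi_{j-1}-\chi_j|\le\omega\|D_j\|_\infty e^{-\omega^2V_j/2}$. Since $\chi_N=o(1)$,

$$|\mathbb E\cos\omega y_0|\le o(1)+Ca\sum_j\omega h_j\phi(t_j)e^{-\omega^2\tau_j/8}.$$

Compare this sum with an integral. The terms with $\omega^2\tau_j<1/K$ total at most $CK^{-1/2}$. The terms with $\omega^2\tau_j>K$ total at most

$$e^{-K/16}\int_0^\infty\omega\phi(t)e^{-\omega^2(1-e^{-t})/16}\,dt\le Ce^{-K/16}.$$

For a large absolute $K$, we obtain $|\mathbb E\cos\omega y_0|\le a/8+o(1)$, which proves the claim. ∎

### A.3 The bias of one step

Assume now that every interval in Lemma A.2 contains a grid value. Write

$$s_j=s(\tau_j),\qquad\Delta_j=\tau_j-\tau_{j-1},\qquad r_j=\Delta_j/s_j\le1.$$

Let $J$ be the largest index with $\tau_J\le\omega_{n/2}^{-2}=4^{-n}$. For $j\le J$, apply the assumption to the $k$ for which $\omega_k^{-2}/K\in[2s_j,32s_j)$. It shows that

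$$\text{some }\tau_i\text{ lies in }[2s_j,\,Cs_j]. \tag{7}$$

Consequently $s_{j-1}\asymp s_j$ for $1\le j\le J$, and $\tau_J\asymp4^{-n}$.

Whenever $\tau_j\le1/2$, we have $h_j\le2\Delta_j$. Then (5), (6) and $\mathbb Ey_j^2\le C$ give

$$z_{j-1}=\bar z_j+\sqrt{\Delta_j}\,\eta_j+e_j,\qquad\bar z_j:=z_j+\Delta_jG'_{\tau_j}(z_j),\qquad\|e_j\|_{L^2}\le C\Delta_j^{3/2}. \tag{8}$$

Indeed, the coefficients of $z_j$, $G'_{\tau_j}(z_j)$ and $\eta_j$ in $z_{j-1}$ are $1+O(h_j^2)$, $\Delta_j(1+O(h_j))$ and $\sqrt{\Delta_j}(1+O(h_j))$.

Define the bias of step $j$ by

$$b_j=U_{\tau_j}(z_j)-\mathbb E_\eta\,U_{\tau_{j-1}}(\bar z_j+\sqrt{\Delta_j}\,\eta).$$

**Lemma A.3.** *For $1\le j\le J$, we have $|b_j|\le C\lambda(\tau_{j-1})r_j^2$ and $\mathbb Eb_j\ge ca\,\lambda(\tau_{j-1})r_j^2$.*

*Proof.* Write $\Delta=\Delta_j$, $s=s_j$ and $\lambda=\lambda(\tau_{j-1})$.

*Step 1: the bias is nearly a square.* Condition on $z_j$, and work in $L^2$ of $\zeta\sim\mathcal N(0,\Delta)$. Let $G,U,g$ denote the functions at time $\tau_{j-1}$, evaluated at $\bar z_j+\zeta$. Let $\Pi$ be the projection orthogonal to $1$ and $\zeta$. The Hermite expansion gives

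$$\tfrac12\Delta^2(\mathbb Ef'')^2\le\|\Pi f\|^2\le\tfrac12\Delta^2\|f''\|^2. \tag{9}$$

Consider the probability density proportional to $F_{\tau_{j-1}}(x)e^{-(x-z_j)^2/2\Delta}$. Its mean is $\bar z_j$, by Tweedie's formula. It gives $U_{\tau_{j-1}}$ the expectation $U_{\tau_j}(z_j)$, by the semigroup property. Its ratio to the density of $\mathcal N(\bar z_j,\Delta)$ is

$$\rho(\zeta)\propto\exp\big(G-G'_{\tau_j}(z_j)\,\zeta\big).$$

Since $\mathbb E\rho=1$ and $\mathbb E[\rho\zeta]=0$,

$$b_j=\mathbb E[(\rho-1)U]=\langle\Pi\rho,\Pi U\rangle.$$

By Lemma A.1, $|(\log\rho)'|\le Ca/\sqrt s$. Together with $\mathbb E\rho=1$ and $\Delta\le s$, this gives $\|\rho-1\|\le Ca$. Using $\rho''=\rho\,\big(G''+((\log\rho)')^2\big)$ and Lemma A.1 again,

$$\|\rho''-ag''\|\le Ca^2/s,\qquad\|U''-\lambda g''\|\le Ca\lambda/s,\qquad\|g''\|\le C/s.$$

Also $\mathbb Eg''=g''_{\tau_j}(\bar z_j)$. So (9) yields

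$$b_j=a\lambda\big(\|\Pi g\|^2+O(ar_j^2)\big),\qquad\tfrac12\Delta^2g''_{\tau_j}(\bar z_j)^2\le\|\Pi g\|^2\le Cr_j^2.$$

This proves the first claim. For the second, it suffices to show $\mathbb E\,g''_{\tau_j}(\bar z_j)^2\ge c/s^2$ and take $a$ small.

*Step 2: the square is not small on average.* Let $k=k(\tau_j)$. Average $-g''_{\tau_j}(x)\cos\omega_kx$ over any interval of length $2\pi/\omega_k$. The frequencies above $\omega_k$ contribute zero, so the average is at least

$$\omega_k^2\Big(\tfrac12e^{-1/2}-\tfrac1{15}\Big)\ge\omega_k^2/5.$$

Thus $(g''_{\tau_j})^2$ has average at least $c/s^2$ on every such interval. The length of the interval is comparable to $\sqrt s$. It follows that

$$\mathbb E\,g''_{\tau_j}(x+W)^2\ge c/s^2$$

for every $x$ and every centered Gaussian $W$ with variance in $[s,Cs]$.

Choose $i$ as in (7) and iterate (8). Then $\bar z_j=z_i+W+e$, where $W=\sum_{j<l\le i}\sqrt{\Delta_l}\,\eta_l$ is such a Gaussian and is independent of $z_i$. The remainder satisfies

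$$\mathbb E|e|\le\sum_{l\le i}\big(Ca\Delta_l/\sqrt{\tau_l}+C\Delta_l^{3/2}\big)\le C(a+s)\sqrt s.$$

The function $(g''_{\tau_j})^2$ is $Cs^{-5/2}$-Lipschitz. Hence $\mathbb E\,g''_{\tau_j}(\bar z_j)^2\ge(c-Ca-Cs)/s^2$. This suffices, since $a$ is small and $s\le4^{-n}$. ∎

### A.4 Linear combinations of queries

We use the following result of Kalai, Moitra and Valiant [KMV10]: *a nontrivial linear combination of $m$ one-dimensional Gaussian densities with distinct variances has at most $2(m-1)$ real zeros.*

Let $\varphi_1,\dots,\varphi_Q$ be arbitrary Gaussian densities on $\mathbb R$, and let $V$ be the span of $1$, the $\varphi_i$ and the $\varphi_i'$. Fix points $u_0<\dots<u_B$, call the intervals $[u_{j-1},u_j]$ *cells*, and put $\|f\|_*^2=\sum_jf(u_j)^2$. A cell is *good* if

$$\max_{\rm cell}f-\min_{\rm cell}f\le3QB^{-6/5}\|f\|_*\qquad\text{for all }f\in V.$$

**Lemma A.4.** *All but at most $60Q^2B^{4/5}$ cells are good.*

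*Proof.* For $f\in V$, the derivative $f'$ is a combination of the $\varphi_i'$ and $\varphi_i''$. Taking finite differences and perturbing the variances, it is a pointwise limit of combinations of $3Q$ Gaussians with distinct variances. A pointwise limit cannot have more strict sign changes than its approximants. So $\mathbb R$ splits into at most $6Q$ intervals on each of which $f$ is monotone.

Choose a basis of $V$ consisting of $\|\cdot\|_*$-orthonormal functions and functions with $\|f\|_*=0$. It has at most $3Q$ elements. For each basis element $f$, discard the following cells.

1. Cells on which $f$ is not monotone. There are at most $6Q$.
2. Cells with $|f|>B^{-2/5}$ at an endpoint. There are at most $2B^{4/5}$, since $\|f\|_*\le1$.
3. Remaining cells on which $f$ changes by more than $B^{-6/5}$. The truncation of $f$ to $[-B^{-2/5},B^{-2/5}]$ has total variation at most $12QB^{-2/5}$, so there are at most $12QB^{4/5}$.

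In total we discard at most $60Q^2B^{4/5}$ cells. On any other cell, the basis elements of seminorm zero vanish identically, and the others vary by at most $B^{-6/5}$. The coefficients of a general $f\in V$ on the orthonormal elements are at most $\|f\|_*$ in modulus. So the cell is good. ∎

### A.5 Hiding a perturbation from exact queries

The next lemma is a standard Gaussian conditioning argument. Related arguments are used for adaptive linear measurements in [PW13] and for exact gradient queries in [ZS26].

Let $\Xi=\varepsilon\sum_{j=0}^B\xi_j\delta_{u_j}$, with independent standard Gaussians $\xi_j$. Let $m,m'$ be fixed finite signed measures. A deterministic procedure adaptively chooses a bounded number of bounded functions and observes their integrals. Call a run *safe* if every $f$ in the span of the chosen functions satisfies

$$\Big|\int f\,d(m-m')\Big|\le\theta\varepsilon\|f\|_*. \tag{10}$$

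**Lemma A.5.** *The laws of the observations under $m+\Xi$ and $m'+\Xi$ are within total variation $\theta/2+\mathbb P_{m+\Xi}(\text{the run is not safe})$.*

*Proof.* Stop the procedure just before it chooses a function that makes the span violate (10). Orthogonalize each new function against the previous ones in the seminorm $\|\cdot\|_*$. This does not change the information observed.

If the residual has seminorm zero, then by (10) its integral is the same deterministic number in both experiments. Otherwise normalize it to $f_i$. Given the past, its integral is $\mathcal N(\int f_i\,dm,\varepsilon^2)$ in one experiment and $\mathcal N(\int f_i\,dm',\varepsilon^2)$ in the other.

Put $c_i=\int f_i\,d(m-m')$. Applying (10) to $\sum_ic_if_i$ gives $\sum_ic_i^2\le\theta^2\varepsilon^2$. By the chain rule, the stopped observations have KL divergence at most $\theta^2/2$. By Pinsker's inequality, they can be coupled to agree except with probability $\theta/2$. If they agree and no stop occurs, the full observations agree. ∎

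## Appendix B. Proofs for the Main Theorems

### B.1 Proof of Theorem 1

First let $d=1$. By Lemma A.2, we may assume the setting of A.3. We telescope along the sampler, as in the usual weak error expansion [TT90]. For $j\le J$, (8) gives

$$U_{\tau_{j-1}}(z_{j-1})-U_{\tau_j}(z_j)=-b_j+M_j+E_j.$$

Here $M_j$ is $U_{\tau_{j-1}}(\bar z_j+\sqrt{\Delta_j}\,\eta_j)$ minus its conditional mean given $z_j$, and $E_j$ is the effect of $e_j$. The $M_j$ are martingale differences in the order of sampling. Since $U_{\tau_{j-1}}$ is $Cs_j^{-1/2}$-Lipschitz,

$$\mathbb EM_j^2\le Cr_j,\qquad\|E_j\|_{L^2}\le C\Delta_j.$$

We also have

$$\sum_{j\le J}r_j\le\int_0^1\frac{d\tau}{s(\tau)}\le Cn,\qquad\sum_{j\le J}\Delta_j\le4^{-n},\qquad|U_{\tau_J}|\le Cne^{-an/4}.$$

Let $S=\sum_{j\le J}\lambda(\tau_{j-1})r_j^2$. Summing over $j$, with $z_0=y_0$, Lemma A.3 gives

$$\mathbb E_{\hat q}U_0\le-caS+e^{-an/5},\qquad\mathbb E_{\hat q}U_0^2\le C(n+S^2). \tag{11}$$

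*The statistic under $P$.* Let $\langle f\rangle_\tau=Z^{-1}\mathbb E(F_\tau f)(\sqrt{1-\tau}\,\eta)$. This is an expectation under a probability measure, which is $P$ at $\tau=0$ and $\delta_0$ at $\tau=1$. Both $F_\tau$ and $F_\tau U_\tau$ solve the heat equation. Hence $\langle U_\tau\rangle_\tau$ is constant, and $\frac d{d\tau}\langle U_\tau^2\rangle_\tau=-\langle(U_\tau')^2\rangle_\tau$. By Lemma A.1,

$$|\mathbb E_PU_0|=|U_1(0)|\le e^{-an/5},\qquad\mathbb E_PU_0^2\le1+C\int_0^1\frac{d\tau}{s(\tau)}\le Cn. \tag{12}$$

*The size of $S$.* Consider the steps with $\tau_{j-1}\le\omega_{3n/4}^{-2}$. They have $j\le J$ and $\lambda(\tau_{j-1})=1$. Their values of $\log(s_j/s_{j-1})$ sum to at least $\frac n4\log16$, and each such value is at most $\Delta_j/s_{j-1}\le Cr_j$. By Cauchy–Schwarz, $S\ge cn^2/N$.

If $N\le e^{an/5}$, then (11) and (12) give $\mathbb E_PU_0-\mathbb E_{\hat q}U_0\ge caS$. Cauchy–Schwarz also gives

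$$(\mathbb E_PU_0-\mathbb E_{\hat q}U_0)^2\le2\,\mathsf H^2(P,\hat q)\,\big(\mathbb E_PU_0^2+\mathbb E_{\hat q}U_0^2\big).$$

Since $a$ is an absolute constant,

$$\mathsf H^2(P,\hat q)\gtrsim\frac{S^2}{n+S^2}\gtrsim\min\Big\{1,\frac{n^3}{N^2}\Big\}.$$

For general $d$, take $P^{\otimes d}$. The sampler acts independently on the coordinates, and $1-\mathsf H^2/2$ is multiplicative over products. Since $n\asymp\log L$, the theorem follows. ∎

*The early-stopping version.* Let $\delta=L^{-2}$. Since $F$ is a trigonometric polynomial, its Fourier expansion defines $F_\tau$ for negative $\tau$ too. We have $|F_{1-e^\delta}-F|\le C\,2^n16^n\delta<2^{-n}\le\min F$. So $\gamma(x)F_{1-e^\delta}(e^{\delta/2}x)/Z$ is positive. By Mehler's formula, it is a probability density whose time-$\delta$ marginal is (2).

### B.2 Proof of Theorem 2

We compare the sampler with an ODE step followed by noise, as in [JZ25, JZL25]. Those papers obtain a better dependence on $d$ for their schemes.

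Take $T=\log(d/\epsilon^2)$, $t_1=\epsilon^2/(dL)$, and $h_j=\theta\min\{t_{j-1},1\}$ for $j\ge2$, shortening the last step if necessary. Here $\theta\le1/10$. With $\Lambda=\log(dL/\epsilon)$, we have $N\lesssim\Lambda/\theta$. The initialization error is $\mathrm{KL}(p_T\|\mathcal N(0,I_d))\lesssim(d+\mathbb E\|x_0\|^2)e^{-T}\lesssim\epsilon^2$, by [CLL23].

Let $\pi_u=P*\mathcal N(0,uI_d)$ and $\mathsf s_u=\nabla\log\pi_u$. In the variables $z=e^{t/2}y$ and $u=e^t-1$, the step from $u$ to $u-\Delta$ is

$$z\mapsto z+\beta\,\mathsf s_u(z)+\sqrt\Delta\,\eta,\qquad\beta=\frac{2\Delta}{1+e^{-h_j/2}}.$$

For $j\ge2$, we have $\Delta\le2\theta u$ and $|\beta-\Delta|\le\theta\Delta$. Let $\Phi$ be the flow of $\dot z=-\frac12\mathsf s_u(z)$ from time $u$ to time $u-2\Delta$. This flow transports the marginals $\pi_u$. So the kernel $z\mapsto\Phi(z)+\sqrt\Delta\,\eta$ takes $\pi_u$ exactly to $\pi_{u-\Delta}$.

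By the heat equation, $\ddot z=-\frac14\big(\nabla(\nabla\cdot\mathsf s_u)+(\nabla\mathsf s_u)\mathsf s_u\big)$. Write $z=x_0+\sqrt u\,\xi$. The derivatives of $\log\pi_u$ are given by the posterior cumulants of $\xi$, so

$$\|\ddot z\|\le Cu^{-3/2}\,\mathbb E\big[\|\xi\|+\|\xi\|^3\mid z\big].$$

Thus $\mathbb E\|\ddot z\|^2\lesssim d^3/u^3$. Also $\mathbb E\|\mathsf s_u\|^2\le d/u$. The expected KL divergence between the two kernels is therefore

$$\frac{\mathbb E\|\Phi(z)-z-\beta\,\mathsf s_u(z)\|^2}{2\Delta}\lesssim\frac{d^3\Delta^3}{u^3}+\frac{d\theta^2\Delta}{u}\lesssim d^3\theta^3.$$

For $j=1$, we have $\Delta=u\le2t_1$, and we compare with the exact posterior of $x_0$ given $z$. The Gaussian log-Sobolev inequality bounds the expected divergence by

$$\tfrac\Delta2\,\mathbb E\|\mathsf s_0(x_0)-(\beta/\Delta)\,\mathsf s_u(z)\|^2\lesssim t_1dL=\epsilon^2.$$

Here we used $\mathsf s_u(z)=\mathbb E[\mathsf s_0(x_0)\mid z]$ and $\mathbb E\|\mathsf s_0\|^2=-\mathbb E\,\nabla\cdot\mathsf s_0\le dL$.

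The comparison chain ends with law $P$. The chain rule gives $\mathrm{KL}(P\|\hat q)\lesssim\epsilon^2+d^3\theta^2\Lambda$. Take $\theta=c\epsilon/\sqrt{d^3\Lambda}$. ∎

### B.3 Proof of Theorem 3

It suffices to treat $d=1$, since we can append independent standard Gaussian coordinates. Put

$$Q=qR,\qquad B=(C_0Q)^{20},\qquad\varepsilon=B^{-11/10},\qquad\delta=B^{-2(R+2)},$$

where $C_0$ is a large integer. In this proof, $o(1)$ tends to zero as $C_0\to\infty$, uniformly in $q$ and $R$. We show that the algorithm fails if $L\ge\delta^{-2}$.

**The random instance.** Let $I_0=[-1/2,1/2]$. For $k=1,\dots,R+1$, cut $I_{k-1}$ into $B$ equal cells and let $I_k$ be a uniformly random one. Let $X_k$ be its left endpoint, and write $I=(I_1,\dots,I_{R+1})$.

For $k\le R$, let $\sigma_k$ have an atom at each of the $B+1$ cell boundaries of $I_{k-1}$. The weights are $\varepsilon(B^{1/20}+\xi_{k,j})$, where the $\xi_{k,j}$ are independent standard Gaussians, independent of $I$. Set

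$$\mu=\sigma_1+\dots+\sigma_R+\delta_{X_{R+1}}.$$

Let $\mathcal E$ be the event that all $|\xi_{k,j}|\le B^{1/20}$. A union bound gives $R\,\mathbb P(\mathcal E^c)=o(1)$. On $\mathcal E$, the $\sigma_k$ are nonnegative, and their total mass is at most $4RB^{-1/20}=o(1)$. On this event, define

$$P=\frac{\mu}{\mu(\mathbb R)}*\mathcal N(0,\delta).$$

Its second moment is at most $1$. The function $(\log p_0)''$ equals $-\delta^{-1}$ plus $\delta^{-2}$ times the variance of a distribution on $I_0$. So $P\in\mathcal P_{1,L}$.

The answer to a query $(t,x)$, including the density, is determined by the integrals of $1$, $\varphi$ and $\varphi'$ against $\mu$, for a Gaussian density $\varphi$ depending on $(t,x)$. We give the algorithm these three integrals. They make sense for any finite signed measure, and we extend the algorithm arbitrarily to answers that no valid instance produces.

Fix the algorithm's random seed. Let $\mathcal T_r(m)$ be the transcript of its first $r$ rounds when all answers come from the measure $m$.

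**One digit per round.** The measure $\rho_r=\mu-\sum_{k\le r}\sigma_k$ is supported in $I_r$. Collapse it to a point, and define

$$\mu_r=\sum_{k\le r}\sigma_k+\rho_r(\mathbb R)\,\delta_{X_r}.$$

This measure does not depend on $I_{r+1},\dots,I_{R+1}$. Let $e_r$ be the total variation distance between the laws of $(I,\mathcal T_r(\mu))$ and $(I,\mathcal T_r(\mu_r))$. Then $e_0=0$. We claim that, for $1\le r\le R$,

$$e_r\le e_{r-1}+60Q^2B^{-1/5}+\mathbb P(\mathcal E^c)+3QB^{-1/10}. \tag{13}$$

The functions queried in the first $r$ rounds are determined by $\mathcal T_{r-1}$. They span a space $V$ as in Lemma A.4, which we apply to the cells of $I_{r-1}$. Given $I_1,\dots,I_{r-1}$ and $\mathcal T_{r-1}(\mu_{r-1})$, the cell $I_r$ is uniform. So in the run on $\mu$, the cell $I_r$ fails to be good with probability at most $e_{r-1}+60Q^2B^{-1/5}$.

If $I_r$ is good and $\mathcal E$ holds, then $\rho_r$ is nonnegative with mass at most $2$. For every $f\in V$,

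$$\Big|\int f\,d(\mu-\mu_r)\Big|=\Big|\int\big(f-f(X_r)\big)\,d\rho_r\Big|\le6QB^{-6/5}\|f\|_*=6QB^{-1/10}\,\varepsilon\|f\|_*.$$

Now condition on $I$ and on all $\xi_{k,j}$ with $k\ne r$. Then $\mu=m+\Xi$ and $\mu_r=m'+\Xi$, where $m,m'$ are fixed and $\Xi$ is the centered Gaussian part of $\sigma_r$. Apply Lemma A.5 with $\theta=6QB^{-1/10}$, and average over the conditioning. This proves (13).

**Conclusion of the proof.** Since $R\le Q$, summing (13) gives $e_R=o(1)$. Let $W$ be the interval of radius $B^{-R-1}$ around $X_{R+1}$.

In the run on $\mu_R$, the output is independent of the last choice of cell. So it lies in $W$ with probability at most $3/B$. In the run on $\mu$, it therefore lies in $W$ with probability $o(1)$. This holds for every seed. Averaging over the seed, there is a fixed instance in $\mathcal E$ on which the output lies in $W$ with probability $o(1)$.

For that instance, $P(W)=1-o(1)$, because $W$ has radius $B\sqrt\delta$ and the atom at $X_{R+1}$ carries almost all the mass. For large $C_0$, the total variation error exceeds $0.99$.

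Hence a successful algorithm has $L<\delta^{-2}=(C_0qR)^{80(R+2)}$. If $R\le\log L$, this gives $R\log(q\log L)\gtrsim\log L$. If $R>\log L$, the claim is immediate. ∎

### B.4 Proof of Theorem 4

In this proof, constants depend on $d$. We use $\pi_u$ and $\mathsf s_u$ from B.2. One query evaluates $\mathsf s_u$ at one point. We have

$$\mathrm{KL}(\pi_u\|\mathcal N(0,uI_d))\le\frac d{2u},\qquad\mathrm{TV}(P,\pi_u)\le\sqrt{ud}\int\|\nabla p_0\|\le d\sqrt{uL}.$$

So it suffices to move from $u=C$ to some $u\le c/L$. The exact reverse kernel from $u+\Delta$ to $u$, started at $z$, has density proportional to $\pi_u(x)e^{-\|x-z\|^2/2\Delta}$. Total variation errors add along the exact chain.

**Localization.** Let $\ell=2\log\log L$ and $x=x_0+\sqrt u\,\xi$. By Markov's inequality, $\mathbb E[e^{\|\xi\|^2/4}\mid x]\le Ce^\ell$ with probability at least $1-e^{-\ell}$. On this event, the convex function

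$$\psi(v)=\log\frac{\pi_u(x+\sqrt u\,v)}{\pi_u(x)}+\frac{\|v\|^2}2=\log\mathbb E\big[e^{-\langle v,\xi\rangle}\mid x\big]$$

satisfies $|\psi(v)|\le\|v\|^2+C\ell$. The lower bound uses $\psi(v)\ge-\psi(-v)$. By convexity, $\|\nabla\psi(v)\|\le C(\|v\|+\sqrt\ell)$.

Let $z=x+\sqrt\Delta\,\eta$, and let $\mathcal C_z$ be the cube of half-side $C\sqrt{\ell\Delta}$ centered at $z$. It contains $x$ with probability at least $1-e^{-\ell}$. So restricting the kernel to $\mathcal C_z$ costs at most $e^{-\ell}$ on average. Moreover, except with probability $2e^{-\ell}$ over $z$, all $x'\in\mathcal C_z$ and $t\in[0,1]$ satisfy

$$\mathrm{diam}(\mathcal C_z)\,\|\mathsf s_u(z+t(x'-z))\|\le\Theta:=C\ell\big(\sqrt{\Delta/u}+\Delta/u\big).$$

Put $f_{x'}(t)=\langle\mathsf s_u(z+t(x'-z)),\,x'-z\rangle$. Then $|f_{x'}|\le\Theta$ and $\int_0^1f_{x'}=\log\big(\pi_u(x')/\pi_u(z)\big)$.

**(a)** We use Poisson rejection sampling [BPR06], in a simplified form of the sampler of [CCDR26]. Take $\Delta=u/\ell^2$, so that $\Theta=O(1)$. Propose $x'$ from $\mathcal N(z,\Delta I_d)$ restricted to $\mathcal C_z$. Draw a Poisson process $(t_i)$ of rate $2\Theta$ on $[0,1]$, and accept with probability $\prod_i\big(\frac12+\frac{f_{x'}(t_i)}{2\Theta}\big)$.

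Given $x'$, the acceptance probability is $e^{-\Theta}\pi_u(x')/\pi_u(z)\ge e^{-2\Theta}$. So this samples the restricted kernel exactly, with $O(1)$ expected queries. There are $O(\ell^2\log L)$ steps, and the localization errors total $O(e^{-\ell}\ell^2\log L)=o(1)$. Abort if a factor falls outside $[0,1]$, or after $C\ell^2\log L$ queries. By Markov's inequality, the added error is an arbitrarily small constant.

**(b)** Let $M=\lfloor q^{1/(d+1)}\rfloor$ and $\Delta=\sqrt M\,u$, so that $\Theta=O(\ell\sqrt M)$. Divide $\mathcal C_z$ into $M^d$ equal subcubes. For each center $x'$, approximate $\int_0^1f_{x'}$ by a Riemann sum with $M$ points. All these queries fit into one round.

The function $f_{x'}(t)+t\|x'-z\|^2/u$ is nondecreasing and bounded by $O(\Theta)$. So each Riemann sum has error $O(\Theta/M)$. The function $\log\pi_u$ also varies by $O(\Theta/M)$ on each subcube. Substituting the resulting piecewise constant approximation samples the restricted kernel with error $O(\ell/\sqrt M)$.

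There are $O(1+\log L/\log M)$ steps. Since $M\gtrsim\log^4L$, the errors total $o(1)$. ∎
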